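# Sharp Gradient-Growth Thresholds for MADGRAD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the gradients of convex losses may grow before unmodified MADGRAD loses its optimal rate. For losses that grow like $\|x\|^p$ and the usual learning rate of order $T^{-3/4}$, the worst-case regret is $O(\sqrt T)$ for $p<8/3$ and superlinear for $p>8/3$. With i.i.d. losses, the convergence rate $T^{-1/2}$ survives exactly up to $p=4$. Both thresholds fall to $2$ if the stabilizing constant $\epsilon$ is set to zero. We also show that this tolerance requires a departure from scale-freeness, and that for quadratic growth the cube root makes the smallest departure possible.

## 1 Introduction

MADGRAD (Defazio and Jelassi [2021]) is a dual averaging method with momentum and a coordinate-wise cube-root denominator. Its $T^{-1/2}$ convergence theorem assumes a global gradient bound and inserts that bound into the denominator. Manjunath proposes to remove both, and states a regret bound, without momentum, in terms of the observed gradients. On an unbounded domain, however, those gradients depend on how far the algorithm travels, so such a bound does not by itself give a rate.

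We ask how fast the gradients may grow before the rate is lost. For gradients of size $O((1+\|x\|)^{p-1})$, the critical exponents $p$ are as follows.

| | Regret $O(\sqrt T)$ | Stochastic rate $O(T^{-1/2})$ |
|---|---|---|
| $\epsilon=0$ | $2$ | $2$ |
| $\epsilon>0$ | $8/3$ | $4$ |

For $\epsilon>0$ and $8/3<p\le4$, MADGRAD thus converges at the optimal rate although its worst-case regret is superlinear. The stochastic result therefore cannot follow from online-to-batch conversion of a worst-case regret bound.

Other algorithms have been designed for unbounded gradients. Jacobsen and Cutkosky [2023] treat $p=2$ with known growth constants, and Cutkosky and Mhammedi [2024] treat unknown Lipschitz constants. In the stochastic setting, Ivgi et al. [2023] control the distance travelled, and Kovalev [2026] clips the updates. Besançon and Le [2026] show that diagonal AdaGrad can diverge under generalized smoothness. To our knowledge, no growth threshold was known for MADGRAD.

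We describe the algorithm in Section 2 and prove the upper and lower bounds in Section 3.

## 2 Algorithm Details

### 2.1 Algorithm and Loss Classes

We translate the initial point to the origin. Operations on vectors are coordinate-wise, $0/0=0$, and $\|\cdot\|$ is the $\ell_\infty$ norm on $\mathbb R^D$.

> **Algorithm 1: MADGRAD**
>
> **Input:** horizon $T$, constants $\eta>0$ and $\epsilon\ge0$, momentum parameters $c_k\in(0,1]$
>
> Set $x_0=z_0=s_0=\nu_0=0$ and $A_0=\epsilon$.
>
> **for** $k=0,\dots,T-1$ **do**
>
> - Receive $g_k\in\partial f_k(x_k)$ and set $\lambda_k=\eta T^{-3/4}\sqrt{k+1}$
> - $s_{k+1}=s_k+\lambda_kg_k$ and $\nu_{k+1}=\nu_k+\lambda_kg_k^2$
> - $A_{k+1}=\nu_{k+1}^{1/3}+\epsilon$ and $z_{k+1}=-s_{k+1}/A_{k+1}$
> - $x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}$

The order $T^{-3/4}$ is the one prescribed by Defazio and Jelassi [2021], but $\eta$ is arbitrary here. Write $\lambda=\eta T^{-1/4}$, $\Lambda_k=\sum_{i<k}\lambda_i$ and $\Lambda=\Lambda_T$, so that $\frac23\lambda T\le\Lambda\le\lambda T$.

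Fix $G>0$. For $p>1$, let $\mathcal F_p$ be the set of convex functions $f:\mathbb R^D\to\mathbb R$ such that

$$\|g\|\le G(1+\|x\|)^{p-1}\qquad\text{for all }x\text{ and all }g\in\partial f(x).$$

These classes increase with $p$. The algorithm knows neither $G$ nor $p$. As usual for weighted dual averaging, we measure regret with the algorithm's own weights:

$$\mathrm{Regret}_T(u)=\sum_{k<T}w_k\big(f_k(x_k)-f_k(u)\big),\qquad w_k=\lambda_k/\lambda=\sqrt{(k+1)/T}.$$

The letter $C$ denotes positive constants that depend only on $p,G,D,\eta$ and the momentum. It may change between occurrences. All statements assume $T\ge C$.

### 2.2 Scaling of the Cube-Root Denominator

MADGRAD is not scale-free, even when $\epsilon=0$: multiplying all gradients by $t$ multiplies all iterates by $t^{1/3}$. In particular, small gradients cannot carry it far. Cauchy–Schwarz gives $s_{k,d}^2\le\Lambda_k\nu_{k,d}$, and hence

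$$z_{k,d}^2\le\Lambda A_{k,d},\qquad \|z_k\|\le\Lambda_k^{2/3}\max_{i<k}\|g_i\|^{1/3}.\tag{1}$$

The following informal calculation suggests the thresholds. A coordinate at distance $M$ holds energy $Az^2\ge\max\{\epsilon M^2,M^4/\Lambda\}$, and one steep loss there costs $\lambda M^p$. An adversary profits when the cost exceeds the energy, which leads to $2$ and $8/3$. With i.i.d. losses the available energy is of order $T^{1/4}$. This allows $M\approx T^{1/4}$ when $\epsilon=0$ and $M\approx T^{1/8}$ when $\epsilon>0$, which leads to $2$ and $4$.

## 3 Theory

### 3.1 Proof of the Regret Bound

Fix $1<p\le4$ and a comparator $u$, and let $U=1+\|u\|$. Call a vector $g$ *large* if $\|g\|\ge16GU^3$. Define

$$\Pi(g)=\tfrac14\|g\|\left(\frac{\|g\|}{2G}\right)^{1/(p-1)}$$

for large $g$, and $\Pi(g)=0$ otherwise. Large vectors satisfy $\|g\|^{4/3}\le C\,\Pi(g)$. We track four quantities:

$$W_n=\tfrac12\sum_dA_{n,d}(z_{n,d}-u_d)^2,\qquad N_n=\tfrac12\sum_dA_{n,d}u_d^2,$$

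$$Q_n=\sum_d\sum_{k<n}\frac{\lambda_k^2g_{k,d}^2}{\nu_{k+1,d}^{1/3}},\qquad S_n=\sum_{k<n}\lambda_k\Pi(g_k).$$

The first lemma is a form of co-coercivity. We use it much as self-bounding inequalities are used for smooth losses (Srebro et al. [2010]).

**Lemma 1.** *If $f\in\mathcal F_p$ and $g\in\partial f(x)$, then $f(x)-f(u)\le\langle g,x-u\rangle-\Pi(g)$.*

*Proof.* Given in A.1.

Lemmas 2–4 hold for arbitrary vectors $g_k$. Lemma 2 is the standard be-the-leader inequality with its negative term retained.

**Lemma 2.** *We have $W_0=N_0$, and $\Delta_k=(W_{k+1}-N_{k+1})-(W_k-N_k)$ satisfies*

$$\Delta_k+\lambda_k\langle g_k,z_{k+1}-u\rangle\le-\tfrac12\sum_dA_{k,d}(z_{k,d}-z_{k+1,d})^2.$$

*Proof.* Substitute $\lambda_kg_k=A_kz_k-A_{k+1}z_{k+1}$. The right side minus the left side is $\frac12\sum_d(A_{k+1,d}-A_{k,d})z_{k+1,d}^2\ge0$. □

**Lemma 3.** *Let $c_k=c\in(0,1]$ be constant and let $H=\max_k\lambda_k\|g_k\|$. Then*

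$$\sum_{k<T}\lambda_k\langle g_k,x_k-u\rangle\le N_T+CQ_T+C\min\{\Lambda^{1/3}H^{4/3},\,H^2/\epsilon\}.$$

*Proof.* Given in A.2.

**Lemma 4.** *For every $n\le T$,*

$$Q_n\le CU^4T^{1/4}+CT^{-1/6}S_n,\qquad N_n\le CU^2\big(\epsilon+U^2T^{1/4}+T^{1/8}S_n^{1/2}\big).$$

*Proof.* Given in A.3.

**Theorem 1.** *Let $1<p<4$ and let the momentum be constant. For all losses in $\mathcal F_p$ and all $u$,*

$$\mathrm{Regret}_T(u)\le CU^4\sqrt T+C\epsilon U^2T^{1/4}+CT^{p/(8-2p)}.$$

*If $\epsilon>0$ and $p<8/3$, the last term may be replaced by $C\epsilon^{-2p/(8-3p)}$. If $p=8/3$ and $\epsilon$ exceeds a sufficiently large constant, it may be omitted.*

*Proof.* By Lemma 1,

$$\lambda\,\mathrm{Regret}_T(u)\le\sum_{k<T}\lambda_k\langle g_k,x_k-u\rangle-S_T.\tag{2}$$

We bound the right side for arbitrary vectors $g_k$, starting from Lemma 3. Lemma 4 and the AM–GM inequality give

$$N_T+CQ_T\le CU^4T^{1/4}+C\epsilon U^2+S_T/2.$$

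After dividing by $\lambda$, it remains to bound $CB-S_T/(2\lambda)$, where

$$\Gamma=H/\lambda,\qquad B=\min\{T^{1/6}\Gamma^{4/3},\;T^{-1/4}\Gamma^2/\epsilon\}.$$

If $\Gamma<16GU^3$, then $B\le CU^4T^{1/6}$ and we are done. Otherwise the round attaining $H$ has a large gradient with $\|g_k\|\ge\Gamma$, so $S_T/\lambda\ge\Gamma^{p/(p-1)}/C$. We bound $B$ in two ways.

1. Use $B\le T^{1/6}\Gamma^{4/3}$. Since $p/(p-1)>4/3$, Young's inequality gives $CB-S_T/(2\lambda)\le CT^{p/(8-2p)}$.

2. Take the geometric mean of the two entries of $B$ with weights $3/5$ and $2/5$. This gives $B\le\epsilon^{-2/5}\Gamma^{8/5}$. If $p<8/3$, then $p/(p-1)>8/5$, and Young's inequality gives $C\epsilon^{-2p/(8-3p)}$. If $p=8/3$, the powers of $\Gamma$ agree, and the difference is nonpositive for large $\epsilon$. □

### 3.2 Proof of the Regret Lower Bounds

Both constructions draw the learner outward with small gradients and then present one steep loss. This device appears in lower bounds for unknown Lipschitz constants (Cutkosky and Boahen [2017], Mhammedi and Koolen [2020]).

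**Theorem 2.** *Let $2<p\le3$ and let the momentum be constant. Suppose that $\epsilon=0$, or that $p>8/3$, or that $p=8/3$ and $\epsilon$ is below a sufficiently small constant. Then some sequence of losses in $\mathcal F_p$ gives*

$$\mathrm{Regret}_T(0)\ge T^{p/(8-2p)}/C$$

*for all $T$ beyond a threshold that may also depend on $\epsilon$.*

*Proof.* We use one coordinate. Put $M=\theta T^{1/(8-2p)}$ and $\delta=M^3/\Lambda_{T-1}^2$, where $\theta$ is a small constant. Since $p\le3$, we have $\delta\le C\theta^3\le G$. Present $-\delta x$ in all rounds but the last, and then $G|x|^p/p$.

For $k\le T-1$, the points

$$z_k=\frac{\Lambda_k\delta}{(\Lambda_k\delta^2)^{1/3}+\epsilon}\tag{3}$$

increase with $k$, and $z_{T-1}=M/(1+\epsilon\Lambda_{T-1}/M^2)$. Each of the three hypotheses gives $\epsilon\Lambda_{T-1}\le M^2$ for large $T$. Hence $0\le x_k\le M$ and $x_{T-1}\ge cM/2$. Therefore

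$$\mathrm{Regret}_T(0)\ge\frac Gp\Big(\frac{cM}2\Big)^p-T\delta M\ge M^p\left(\frac1C-C\theta^{4-p}\right).$$

Taking $\theta$ small proves the claim. □

This matches Theorem 1. Since the classes increase with $p$, the worst-case regret is superlinear for every $p>8/3$.

We next compare the cube root with other scalings. Call a deterministic online algorithm on $\mathbb R$ *$h$-homogeneous* if multiplying a sequence of linear losses by $t>0$ multiplies the points it plays by $t^h$. The algorithm may know $T$. Scale-free algorithms have $h=0$.

**Theorem 3.** *Let $0\le h\le1/3$ and $1<p\le3$. Suppose an $h$-homogeneous algorithm satisfies $\mathrm{Regret}_T(u)\le C_0(1+u^2)\sqrt T$ for all $u$ on linear losses with slopes in $[-1,1]$. Then some sequence in $\mathcal F_p$ gives*

$$\mathrm{Regret}_T(0)\ge\frac1C\,T^{\frac{p(1-2h)}{2-2(p-1)h}},$$

*where $C$ may also depend on $C_0$ and $h$.*

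*Proof.* Let $y_k$ be the points played when every loss is $-x$. Take $u=\sqrt T/(3C_0)$ and use $\sum_kw_k\ge2T/3$ to get

$$\sum_kw_ky_k\ge\frac{T^{3/2}}{9C_0}-C_0\sqrt T.$$

Thus $m=\max_kw_ky_k\ge\sqrt T/C$. Let round $j$ attain this maximum.

Present $-\delta x$ before round $j$, then $G|x|^p/p$, and zero afterwards. By homogeneity and $w_j\le1$,

$$\mathrm{Regret}_T(0)\ge\frac Gp(\delta^hm)^p-T\delta^{1+h}m.$$

Choose $\delta^{1-(p-1)h}=\theta T^{(p-3)/2}$ with $\theta$ a small constant. Then $\delta\le G$, and the second term is at most half the first. Substituting $m\ge\sqrt T/C$ gives the claim. □

The proof also works for unweighted regret, so it covers SOLO FTRL with a quadratic regularizer (Orabona and Pál [2018]).

At $p=2$ the exponent is $(1-2h)/(1-h)$. Every scale-free algorithm satisfying the hypothesis therefore has linear worst-case regret, and $O(\sqrt T)$ regret requires $h\ge1/3$. MADGRAD with $\epsilon=0$ has $h=1/3$. It satisfies the hypothesis by Lemma 3, because slopes in $[-1,1]$ give $N_T\le u^2\Lambda^{1/3}$, $Q_T\le\frac32\lambda\Lambda^{2/3}$ and $H\le\lambda$. Its regret exponent is thus the best possible among such $1/3$-homogeneous algorithms for all $2\le p\le3$.

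### 3.3 Proof of the Stochastic Convergence Bound

Now let $f_k=f(\cdot,\xi_k)\in\mathcal F_p$, with i.i.d. $\xi_k$ and measurably chosen subgradients. Normalize $f(0,\xi)=0$. Assume that $f=\mathbb Ef(\cdot,\xi)$ has a minimizer $u$ with $\|u\|\le R$, and put $F=f-f(u)$. From here on, $C$ may also depend on $R$ and $\epsilon$, but not otherwise on the distribution.

We allow two momentum schedules. Each has an output $\hat x$ and an error measure $V_n$, with $V_0=0$.

1. The schedule $c_k=3/(2k+3)$ of Defazio and Jelassi [2021]. Here $\hat x=x_{T-1}$ and $V_n=\lambda_{n-1}F(x_{n-1})/c_{n-1}$.

2. Constant $c_k=c\in(0,1]$. Here $\hat x=\Lambda^{-1}\sum_{k<T}\lambda_kx_k$ and $V_n=\frac12\sum_{k<n}\lambda_kF(x_k)$.

In both cases,

$$F(\hat x)\le3V_T/(\lambda T)\le CT^{-3/4}V_T.\tag{4}$$

Let $X_k=1+\max_{i\le k}\|z_i\|$. Each $x_k$ lies in the convex hull of $z_0,\dots,z_k$, so (1) gives

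$$X_k\le1+G^{1/3}\Lambda_k^{2/3}X_{k-1}^{(p-1)/3}.\tag{5}$$

In particular, all iterates and gradients are bounded for each fixed $T$. Write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$. Stopping times refer to this filtration.

**Proposition 1** (Burkholder [1973]). *Let $r\ge2$, and let $Y_k$, $k<T$, be bounded functions of $\xi_0,\dots,\xi_k$. Then*

$$\Big\|\max_{n\le T}\Big|\sum_{k<n}(Y_k-\mathbb E_kY_k)\Big|\Big\|_{L^r}\le C_r\Big\|\Big(\sum_kY_k^2\Big)^{1/2}\Big\|_{L^r}.$$

This combines the Burkholder–Davis–Gundy inequality with the convexity inequality $\|\sum_k\mathbb E_kY_k^2\|_{L^{r/2}}\le C_r\|\sum_kY_k^2\|_{L^{r/2}}$.

Put $Z_k=\lambda_k\langle g_k,z_k-u\rangle$. The next lemma adds the term $\Pi$ to the momentum argument of Nesterov and Shikhman [2015] and Defazio and Jelassi [2021].

**Lemma 5.** *For every $n\le T$,*

$$\sum_{k<n}\mathbb E_kZ_k\ge V_n+\sum_{k<n}\lambda_k\mathbb E_k\Pi(g_k)-C.$$

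*Proof.* Given in A.4.

As in Ivgi et al. [2023], we localize with a stopping time.

**Lemma 6.** *Let $\epsilon>0$, $p=4$, $r\ge2$ and $b\ge1$. Let $\tau\le T$ be a stopping time such that $\|g_k\|\le bT^{3/8}$ for all $k<\tau$. Then, for $T\ge C_r$,*

$$\|W_\tau+V_\tau+S_\tau\|_{L^r}\le C_rb^2T^{1/4}.$$

*Proof.* Given in A.5.

**Theorem 4.** *The following hold for either momentum schedule.*

1. *If $\epsilon=0$ and $p\le2$, then $\mathbb EF(\hat x)\le C/\sqrt T$.*
2. *If $\epsilon>0$ and $p<4$, then $\mathbb EF(\hat x)\le C/\sqrt T$.*
3. *If $\epsilon>0$ and $p=4$, then for every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that $\mathbb P\big(F(\hat x)>C_\alpha/\sqrt T\big)\le\alpha$ for all $T\ge C_\alpha$.*

*Proof of part 1.* The points $z_k$ depend only on the gradient sequence. Our bound on the right side of (2), taken with $c=1$, therefore gives $\sum_kZ_k-S_T\le CT^{1/4}$ on every path. Take expectations and apply Lemma 5 and (4).

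*Proof of part 2.* Let $\tau$ be the first $n$ with $G(1+\|z_n\|)^{p-1}>T^{3/8}$, capped at $T$. Since $\mathcal F_p\subset\mathcal F_4$, Lemma 6 applies with $b=1$. By (4), the event $\{\tau=T\}$ contributes at most $C/\sqrt T$ to $\mathbb EF(\hat x)$.

On $\{\tau<T\}$ we have $W_\tau\ge\frac\epsilon2\|z_\tau-u\|^2\ge T^{3/(4p-4)}/C$. Markov's inequality gives

$$\mathbb P(\tau<T)\le C_rT^{-r(4-p)/(4p-4)}.$$

By (5), $X_T\le CT^{3/(8-2p)}$ on every path, so $F(\hat x)\le CX_T^p$ is at most a fixed power of $T$. A sufficiently large $r$ completes the proof.

*Proof of part 3.* At $p=4$, Lemma 6 alone no longer makes an early stop unlikely. We use the fact that one very large partial derivative raises its denominator permanently.

**Step 1: truncated losses.** Let $J_k$ be the set of coordinates $d$ with $\lambda_i|g_{i,d}|\le T^{1/8}$ for all $i<k$. Call round $k$ a *switch* if $J_{k+1}\ne J_k$. There are at most $D$ switches, and

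$$A_{k,d}\ge(T^{1/4}/\lambda)^{1/3}\ge T^{1/6}/C\qquad\text{for }d\notin J_k.\tag{6}$$

Let $\tilde f_k(\cdot,\xi)$ be the supremum of the affine minorants of $f(\cdot,\xi)$ whose slopes $g$ satisfy $\lambda_k|g_d|\le T^{1/8}$ for $d\in J_k$. For large $T$, it agrees with $f(\cdot,\xi)$ on the unit ball around $u$. Hence $u$ is a local, and therefore global, minimizer of the convex function $F_k=\mathbb E_\xi\tilde f_k(\cdot,\xi)-f(u)$. Thus $0\le F_k\le F$. Since $\lambda_k$ increases, $F_{k+1}\le F_k$ unless $k$ is a switch.

Put $\tilde g_k=g_k$ if $k$ is not a switch. At a switch, let $\tilde g_k$ be the subgradient of $\tilde f_k(\cdot,\xi_k)$ at $x_k$ with least Euclidean norm. In both cases $\tilde g_k\in\partial\tilde f_k(x_k,\xi_k)$, and $\lambda_k|\tilde g_{k,d}|\le T^{1/8}$ for $d\in J_k$.

The function $\tilde f_k(\cdot,\xi)$ lies between $f(\cdot,\xi)$ and its tangent at $u$. So $|\tilde f_k(x,\xi)|\le C(1+\|x\|)^4$, and convexity gives $\|\tilde g_k\|\le C(1+\|x_k\|)^3$.

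Put $\tilde Z_k=\lambda_k\langle\tilde g_k,z_k-u\rangle$. The argument for Lemma 5 applies to the functions $F_k$ with a loss only at switches. As shown in A.4, it gives

$$\sum_{k<n}\mathbb E_k\tilde Z_k\ge-C-C\sum_{\text{switches }k\le n-2}V_{k+1}.\tag{7}$$

**Step 2: an energy bound.** Fix $m\ge1$ and a stopping time $\tau\le T$ with $W_k\le m^2T^{1/4}$ for all $k<\tau$. We take $T$ large in terms of $m$, while $C$ stays independent of $m$.

For $k<\tau$, both $\|g_k\|$ and $\|\tilde g_k\|$ are at most $Cm^3T^{3/8}$. Lemma 6 gives

$$\mathbb E[V_\tau+S_\tau]\le Cm^6T^{1/4}.\tag{8}$$

Then $\mathbb EQ_\tau\le CT^{1/4}$ by Lemma 4. Separating the large gradients gives $\nu_{\tau,d}\le C\Lambda+Cm^2T^{1/4}S_\tau$, so $\mathbb EN_\tau\le CT^{1/4}$ by Jensen's inequality.

We bound the sum of $\Delta_k+\tilde Z_k$ over $k<\tau$ in two groups.

- *Rounds that are not switches.* By Lemma 2, each term is at most $\frac12\sum_d\lambda_k^2g_{k,d}^2/A_{k,d}$. Apply inequality (11) of A.5 separately to the rounds with $d\in J_k$ and those with $d\notin J_k$. By (6), the total is at most $2Q_\tau+CT^{1/4}+Cm^6T^{1/12}$.

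- *Switches.* By Lemma 2, each term is at most
$$\sum_d\Big(\lambda_k|\tilde g_{k,d}|\,|z_{k,d}-u_d|+\lambda_k|g_{k,d}|\,|z_{k+1,d}-u_d|\Big).$$
We have $|z_{k,d}-u_d|\le\sqrt{2W_k/A_{k,d}}$. The update $A_{k+1}z_{k+1}=A_kz_k-\lambda_kg_k$ also gives
$$|z_{k+1,d}-u_d|\le R+\sqrt{2W_k/A_{k+1,d}}+\lambda_k|g_{k,d}|/A_{k+1,d}.$$
The first product is at most $CmT^{1/4}$ if $d\in J_k$, and so is the second if $d\in J_{k+1}$. In the other cases, (6) bounds each product by $Cm^6T^{1/6}$.

Summing gives $\mathbb E[W_\tau+\sum_{k<\tau}\tilde Z_k]\le CmT^{1/4}$. By optional stopping and (7),

$$\mathbb EW_\tau\le CmT^{1/4}+C\,\mathbb E\sum_{\text{switches }k\le\tau-2}V_{k+1}.\tag{9}$$

**Step 3: one level for each switch.** Let $j(n)$ count the switches before round $n$, and take constants $1\le m_0\le\dots\le m_D$. Let $\sigma$ be the first $n\le T$ with $W_n>m_{j(n)}^2T^{1/4}$, or $\infty$ if there is none. Let $\tau_j$ be the minimum of $\sigma$, $T$, and the first $n$ with $j(n)>j$.

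Step 2 applies to $\tau_j$ with $m=m_j$. Every switch $k\le\tau_j-2$ has $k+1=\tau_i$ for some $i<j$. Hence (8), (9) and Markov's inequality give

$$\mathbb P\big(\sigma\le T,\ j(\sigma)=j\big)\le\frac C{m_j^2}\Big(m_j+\sum_{i<j}m_i^6\Big).$$

Choose $m_0,\dots,m_D$ successively so that these bounds sum to at most $\alpha/2$. When $\sigma=\infty$ we have $\tau_D=T$. Now (8) for $\tau_D$, Markov's inequality and (4) finish the proof. □

### 3.4 Proof of the Stochastic Lower Bound

The thresholds of Theorem 4 are sharp already in two dimensions. Noise slows one coordinate, while the other drifts into a region that only a rare sample penalizes.

**Theorem 5.** *Let $D=2$, $R=1$ and $p>1$, and use either momentum schedule. For each large $T$, there is a distribution on $\mathcal F_p$ such that, with probability at least $1/6$,*

$$F(\hat x)\ge\begin{cases}T^{p/4-1}/C,&\epsilon=0,\\[2pt] T^{p/8-1}/C,&\epsilon>0.\end{cases}$$

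*Proof.* Choose a constant $0<a\le G/2$ with $(4a)^{1/3}\eta^{2/3}\le1/16$, and put $\delta=a/\sqrt T$. Let $M>0$ solve

$$2\Lambda\delta=(\Lambda\delta^2)^{1/3}M^{4/3}+\epsilon M^2.$$

Then $M$ is of order $T^{1/4}$ if $\epsilon=0$, and of order $T^{1/8}$ if $\epsilon>0$.

Let $\zeta$ be a uniform sign and $\chi$ an independent Bernoulli$(1/T)$ variable. Define

$$f(y;\zeta,\chi)=a\zeta y_1+\delta\,(1-y_1-y_2/M)_++\chi\frac G{2p}|y_2|^p.$$

These losses lie in $\mathcal F_p$. Their mean has minimum zero at $u=(1,0)$, and $F(y)\ge G|y_2|^p/(2pT)$.

First run the algorithm with the gradients $(a\zeta_k-\delta,\,-\delta/M)$. By (3) and the choice of $M$, the coordinate $z_{k,2}$ increases to $z_{T,2}=M/2$.

For the first coordinate we use the inequality of Hájek and Rényi [1955]: independent centered variables $Y_i$ and positive nondecreasing $b_i$ satisfy

$$\mathbb P\Big(\max_k\Big|\sum_{i\le k}Y_i\Big|\big/b_k\ge t\Big)\le t^{-2}\sum_i\mathbb EY_i^2/b_i^2.$$

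Here $\sum_i\lambda_i^2/\Lambda_{i+1}^{2/3}\le3\lambda\Lambda^{1/3}\le3\eta^{4/3}$. So, with probability at least $2/3$, we have $|\sum_{i<k}\lambda_i\zeta_i|\le3\eta^{2/3}\Lambda_k^{1/3}$ for every $k$. Since $|a\zeta_i-\delta|\ge a/2$, on this event

$$|z_{k,1}|\le(4a)^{1/3}\big(3\eta^{2/3}+\Lambda^{2/3}/\sqrt T\big)\le\tfrac14.$$

Every iterate then satisfies $x_{k,1}+x_{k,2}/M\le3/4$, so the hinge stays active.

Independently, all $\chi_k$ vanish with probability at least $1/4$. When both events occur, the actual run equals the one just described.

For $k\ge T/2$ we have $z_{k,2}\ge(\Lambda_k/\Lambda)M/2\ge M/C$. The output is a convex combination of the $z_k$ that gives these indices weight at least $1/C$. For constant momentum, this holds because $x_k$ gives weight $c$ to $z_k$. For the other schedule, it follows from $1-c_k\le k/(k+1)$. Thus $\hat x_2\ge M/C$, and $F(\hat x)\ge M^p/(CT)$. □

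## 4 Conclusion

We have found the growth exponents at which unmodified MADGRAD loses its optimal regret and its optimal stochastic rate. The results also give a reason for the cube root: among homogeneous algorithms with the usual guarantee on Lipschitz losses, degree $1/3$ is the least that permits $O(\sqrt T)$ regret under quadratic growth.

The thresholds are worst-case statements with $\epsilon$ fixed as $T\to\infty$. We have not optimized the dependence on $D$, $\|u\|$ or $1/\epsilon$. Three questions remain open: the regret for intermediate $\epsilon$ at $p=8/3$, the exact order of the superlinear regret for $p>3$, and whether the bound at $p=4$ holds in expectation.

## References

Mathieu Besançon and Tung Quoc Le. On the Iterate Convergence of AdaGrad for Generalized Smooth Convex Optimization. arXiv:2608.00482, 2026.

Donald L. Burkholder. Distribution Function Inequalities for Martingales. *Annals of Probability*, 1(1):19–42, 1973.

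Ashok Cutkosky and Kwabena Boahen. Online Learning Without Prior Information. *COLT*, 2017.

Ashok Cutkosky and Zakaria Mhammedi. Fully Unconstrained Online Learning. *NeurIPS*, 2024.

Aaron Defazio and Samy Jelassi. Adaptivity without Compromise: A Momentumized, Adaptive, Dual Averaged Gradient Method for Stochastic Optimization. arXiv:2101.11075, 2021.

Jaroslav Hájek and Alfréd Rényi. Generalization of an Inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae*, 6:281–283, 1955.

Maor Ivgi, Oliver Hinder, and Yair Carmon. DoG is SGD's Best Friend: A Parameter-Free Dynamic Step Size Schedule. *ICML*, 2023.

Andrew Jacobsen and Ashok Cutkosky. Unconstrained Online Learning with Unbounded Losses. *ICML*, 2023.

Dmitry Kovalev. Stochastic Non-Smooth Convex Optimization with Unbounded Gradients. arXiv:2605.15522, 2026.

Shashank Manjunath. A Scale-Free MADGRAD Regret Bound. Manuscript, Boston University.

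Zakaria Mhammedi and Wouter M. Koolen. Lipschitz and Comparator-Norm Adaptivity in Online Learning. *COLT*, 2020.

Yu. Nesterov and V. Shikhman. Quasi-monotone Subgradient Methods for Nonsmooth Convex Minimization. *Journal of Optimization Theory and Applications*, 165(3):917–940, 2015.

Francesco Orabona and Dávid Pál. Scale-Free Online Learning. *Theoretical Computer Science*, 716:50–69, 2018.

Nathan Srebro, Karthik Sridharan, and Ambuj Tewari. Smoothness, Low Noise and Fast Rates. *NeurIPS*, 2010.

## A Appendix

We use the standard integral comparison

$$\sum_k\frac{a_k}{(\sum_{i\le k}a_i)^\theta}\le\frac{(\sum_ka_k)^{1-\theta}}{1-\theta},\qquad a_k\ge0,\quad0<\theta<1.\tag{10}$$

The case $\theta=1/3$ is Lemma 2 of Manjunath.

### A.1 Proof of Lemma 1

If $g$ is not large, the claim is the subgradient inequality. Otherwise put $t=\frac12(\|g\|/2G)^{1/(p-1)}$. Since $p\le4$, we have $t\ge U$.

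Choose $d$ with $|g_d|=\|g\|$, and obtain $y$ from $u$ by adding $t\,\mathrm{sign}(g_d)$ to coordinate $d$. On the segment from $u$ to $y$, all subgradients have norm at most $G(2t)^{p-1}=\|g\|/2$. Therefore

$$f(u)+t\|g\|/2\ge f(y)\ge f(x)+\langle g,u-x\rangle+t\|g\|.$$

The claim follows because $t\|g\|/2=\Pi(g)$. □

### A.2 Proof of Lemma 3

Assume $H>0$, fix a coordinate, and drop its index. Put

$$\beta=1-c,\qquad e_i=z_i-z_{i+1},\qquad v_i=\sum_{k=i}^{T-1}\beta^{k-i}\lambda_kg_k.$$

The momentum update gives $x_k-z_{k+1}=\sum_{i\le k}\beta^{k-i}e_i$. After summing Lemma 2 and dropping $W_T\ge0$, it remains to bound $\sum_ib_i$, where $b_i=v_ie_i-\frac12A_ie_i^2$. Note that

$$|v_i|\le\frac Hc,\qquad v_i^2\le\frac1c\sum_{k\ge i}\beta^{k-i}\lambda_k^2g_k^2,\qquad b_i\le\frac{v_i^2}{2A_i}\quad\text{if }A_i>0.$$

Let $\mu_i=\sum_{k<i}\lambda_k^2g_k^2$. The rounds with $\mu_i<H^2$ form an initial segment $i<m$, and $\mu_m\le2H^2$. Hence

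$$\sum_{i<m}v_i^2\le c^{-2}\Big(\mu_m+H^2\sum_{j\ge1}\beta^j\Big)\le CH^2.$$

Put $a=(H^2/\Lambda)^{1/3}$, so that the minimum in the lemma equals $H^2/\max\{a,\epsilon\}$. We split the rounds into three groups.

1. *Rounds $i\ge m$.* For $k\ge i$ we have $\lambda_kg_k^2\le H^2/\lambda_k\le\mu_i/\lambda_i\le\nu_i$. Thus $\nu_{k+1}\le(k-i+2)\nu_i$, and
$$\sum_{i\ge m}b_i\le\frac1{2c}\Big(\sum_{j\ge0}(j+2)\beta^j\Big)\sum_k\frac{\lambda_k^2g_k^2}{\nu_{k+1}^{1/3}}.$$

2. *Rounds $i<m$ with $A_i>a$.* Since also $A_i\ge\epsilon$, these contribute at most $CH^2/\max\{a,\epsilon\}$.

3. *Rounds $i<m$ with $A_i\le a$.* These form an initial segment, which is empty unless $\epsilon\le a$. Rounds with $A_{i+1}=0$ contribute nothing. For the others, use $b_i\le|v_i||e_i|$ and
$$e_i=\frac{\lambda_ig_i}{A_{i+1}}+\Big(1-\frac{A_i}{A_{i+1}}\Big)z_i.$$
Since $\nu_{i+1}\ge\mu_{i+1}/\lambda$, (10) gives $\sum_{i<m}\lambda_i^2g_i^2/A_{i+1}^2\le3\lambda^{2/3}\mu_m^{1/3}$. By Cauchy–Schwarz, the first part of $e_i$ contributes at most $C\lambda^{1/3}H^{4/3}\le CH^2/a$.

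   For the second part, use $|z_i|\le\sqrt{\Lambda A_i}$ from (1). The quantity $(1-A_i/A_{i+1})\sqrt{A_i}$ is at most $2(\sqrt{A_{i+1}}-\sqrt{A_i})$, and it is at most $\sqrt a$ in the last round of the segment. Its sum is therefore at most $3\sqrt a$. This part contributes at most $CH\sqrt{\Lambda a}=CH^2/a$.

Summing over the groups and the coordinates proves the lemma. □

### A.3 Proof of Lemma 4

Fix a coordinate. Rounds whose gradients are not large contribute at most $C\Lambda U^6$ to $\nu_{n,d}$. Drop the other rounds from the denominators and apply (10). These rounds then contribute at most $C\lambda(\Lambda U^6)^{2/3}\le CU^4T^{1/4}$ to $Q_n$.

A round with a large gradient contributes at most

$$\lambda_k^{5/3}\|g_k\|^{4/3}\le CT^{-1/6}\lambda_k\Pi(g_k)$$

to $Q_n$. This proves the first bound.

The contribution of the large gradients to $\nu_{n,d}$ is at most

$$\sum_{k<n:\ g_k\text{ large}}\lambda_k^{-1/2}\big(\lambda_k\|g_k\|^{4/3}\big)^{3/2}\le C\lambda_0^{-1/2}S_n^{3/2}.$$

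Hence $A_{n,d}\le\epsilon+CU^2T^{1/4}+CT^{1/8}S_n^{1/2}$, which proves the second bound. □

### A.4 Proof of Lemma 5 and Inequality (7)

Put $\rho_0=0$ and $\rho_k=(1-c_k)/c_k$ for $k\ge1$. Then $z_k=x_k+\rho_k(x_k-x_{k-1})$. Lemma 1 and convexity give

$$\mathbb E_kZ_k\ge\lambda_k\big[(1+\rho_k)F(x_k)-\rho_kF(x_{k-1})\big]+\lambda_k\mathbb E_k\Pi(g_k).$$

In the sum over $k<n$, the coefficient of $F(x_{n-1})$ is $\lambda_{n-1}(1+\rho_{n-1})$. For $k\le n-2$, the coefficient of $F(x_k)$ is

$$\omega_k=\lambda_k(1+\rho_k)-\lambda_{k+1}\rho_{k+1}.$$

For the first schedule, $\rho_k=2k/3$. Then $\omega_k\ge0$, because $(2k+3)^2\ge4(k+1)(k+2)$.

For constant momentum, $\lambda_{k+1}-\lambda_k\le\lambda_k/(2k+2)$ gives $\omega_k\ge\lambda_k/2$ whenever $k\ge1/c$. The earlier rounds have $F(x_k)\le C$ by (5), and so cost at most $C$ in total. This proves Lemma 5.

For (7), note that $F_k$ is determined by $\xi_0,\dots,\xi_{k-1}$. Convexity therefore gives

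$$\mathbb E_k\tilde Z_k\ge\lambda_k\big[(1+\rho_k)F_k(x_k)-\rho_kF_k(x_{k-1})\big].$$

The sum over $k<n$ is at least

$$\sum_{k\le n-2}\big[\lambda_k(1+\rho_k)F_k(x_k)-\lambda_{k+1}\rho_{k+1}F_{k+1}(x_k)\big].$$

If $k$ is not a switch, its term is at least $\omega_kF_k(x_k)$. These terms sum to at least $-C$, as above. If $k$ is a switch, its term is at least $-\lambda_{k+1}\rho_{k+1}F(x_k)\ge-CV_{k+1}$. □

### A.5 Proof of Lemma 6

We first record a bound for one coordinate. Let $I$ be a set of rounds on which $\lambda_k|g_k|\le K$ and $A_k\ge a>0$. Then

$$\sum_{k\in I}\frac{\lambda_k^2g_k^2}{A_k}\le2\sum_{k\in I}\frac{\lambda_k^2g_k^2}{\nu_{k+1}^{1/3}}+\frac{2K^2}a.\tag{11}$$

Rounds with $\lambda_kg_k^2\le\nu_k$ have $\nu_{k+1}\le2\nu_k$ and are covered by the first term. If $l$ is the last of the remaining rounds in $I$, then $\sum_{k\le l}\lambda_k^2g_k^2\le\lambda_l\nu_{l+1}\le2\lambda_l^2g_l^2\le2K^2$. This proves (11).

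Define $\hat Q_n=\sum_d\sum_{k<n}\lambda_k^2g_{k,d}^2/A_{k,d}$. Inequality (11) with $a=\epsilon$ and Lemma 4 give

$$\hat Q_\tau\le Cb^2T^{1/4}+CT^{-1/6}S_\tau.\tag{12}$$

Completing the square in Lemma 2 gives $W_n+\sum_{k<n}Z_k\le N_n+\frac12\hat Q_n$. Put $\bar S_n=\sum_{k<n}\lambda_k\mathbb E_k\Pi(g_k)$. By Lemma 5,

$$W_n+V_n+\bar S_n\le C+N_n+\tfrac12\hat Q_n+\sum_{k<n}(\mathbb E_kZ_k-Z_k).$$

Let $Y$ be the maximum of the left side over $n\le\tau$. Cauchy–Schwarz gives $\sum_{k<\tau}Z_k^2\le2Y\hat Q_\tau$. By Proposition 1, the maximum of the stopped martingale has $L^r$ norm at most $C_r\|Y\|_{L^r}^{1/2}\|\hat Q_\tau\|_{L^r}^{1/2}$. The AM–GM inequality then gives

$$\|Y\|_{L^r}\le C_r\big(1+\|N_\tau\|_{L^r}+\|\hat Q_\tau\|_{L^r}\big).$$

Each summand of $S_\tau$ is at most $C\lambda(bT^{3/8})^{4/3}\le Cb^2T^{1/4}$. A second use of Proposition 1 gives

$$\|S_\tau\|_{L^r}\le\|Y\|_{L^r}+C_rbT^{1/8}\|S_\tau\|_{L^r}^{1/2}.$$

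Combine the last two displays with (12) and the bound on $N_\tau$ in Lemma 4. The finite number $y=\|Y\|_{L^r}+\|S_\tau\|_{L^r}$ satisfies

$$y\le C_r\big(b^2T^{1/4}+bT^{1/8}\sqrt y+T^{-1/6}y\big).$$

For $T\ge C_r$, this implies $y\le C_rb^2T^{1/4}$. □
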